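# A Short Proof of an Asymptotic Error Bound for Orthogonal Matching Pursuit With a Sub-Gaussian Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In this paper, a short proof is given for the asymptotic bound $B$ of Lee, Choi, and Hwang on the support recovery error probability $P_e$ of orthogonal matching pursuit. The $L\times N$ measurement matrix, $N\ge L$, has independent and identically distributed sub-Gaussian entries (e.g., Gaussian, Bernoulli). The $Q$ non-zero coefficients are uniform on a fixed non-degenerate positive interval, and the noise is Gaussian. When $Q\to\infty$, $Q/L\to0$, and the noise level tends to zero, we show that $P_e\le(1+o(1))B$, and that eventually $P_e<B$ if $B$ stays away from one. For bounded $Q$ and $\log N=o(L)$, we show that $P_e\le B+o(1)$ in the same limit of $L$ and noise. Examples show that these qualifications cannot be dropped. In particular, the bound can fail if the entries only have finite variance.

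**INDEX TERMS** Carleman's inequality, compressive sensing, orthogonal matching pursuit, support recovery.

## I. INTRODUCTION

Compressive sensing seeks to reconstruct a sparse signal from a small number of linear observations

$$\mathbf y=\Phi\mathbf s+\mathbf n. \tag{1}$$

Here $\Phi\in\mathbb R^{L\times N}$ with $L\le N$, the vector $\mathbf n$ is noise, and the support $\Lambda$ of $\mathbf s$ has $Q$ elements. Orthogonal matching pursuit (OMP) estimates $\Lambda$ one index at a time, as in Algorithm 1. Its error probability is $P_e=\Pr(\hat\Lambda\ne\Lambda)$.

> **Algorithm 1** OMP
>
> Start with $\hat\Lambda=\emptyset$ and $\mathbf r=\mathbf y$, and repeat $Q$ times:
> 1. Add to $\hat\Lambda$ the smallest index $j$ maximizing $|\langle\Phi_j,\mathbf r\rangle|$.
> 2. Let $\mathbf r$ be the component of $\mathbf y$ orthogonal to the columns of $\Phi_{\hat\Lambda}$.

For a fixed matrix, $P_e$ has been bounded through the mutual coherence [1], [2]. For random matrices, Tropp and Gilbert [3] showed that order $Q\log N$ noiseless measurements suffice. Fletcher and Rangan [4] used Brownian motion to obtain the scaling $2Q\log(N-Q)$ for Gaussian matrices at high signal-to-noise ratio (SNR). Other random designs are treated in [5], and signal-dependent noiseless bounds are given in [6].

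Lee, Choi, and Hwang [7] proposed an explicit integral $B$ as an asymptotic upper bound on $P_e$. Their derivation relies on approximations whose errors are not controlled, and we know of no other derivation.

In this paper, we prove their bound for sub-Gaussian matrices, which include both ensembles named in [7], in the senses stated in the abstract. The idea is to compare $P_e$ and $B$ with one product of two Gaussian tails. Carleman's inequality then handles all iterations of OMP at once. The unrestricted reading of the statement in [7] is false, as shown in Section III.

*Notation:* $\Phi_j$ is the $j$-th column of $\Phi$, called *wrong* if $j\notin\Lambda$. A set in a subscript selects columns or coordinates, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf A=\Phi_\Lambda$, $M=N-Q$, $\tau=\sqrt{Q/L}$, and $\psi(t)=e^{-t^2/2}/t$. A term $o_P(1)$ tends to zero in probability.

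## II. SUPPORT RECOVERY ANALYSIS IN OMP

This section recalls the bound of [7], proves it in a precise form, and compares the two arguments.

### A. CONVENTIONAL ANALYSIS OF SUPPORT RECOVERY

The entries of $\sqrt L\,\Phi$ are copies of a fixed random variable $\xi$ with zero mean and unit variance. The coefficients $s_j$, $j\in\Lambda$, are uniform on a fixed interval $[a,b]=[s_{min},s_{max}]$, with $0<a<b$ as in [7, Appendix B]. The noise is $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma>0$. All these variables are independent. Put

$$m^2=\mathbb E s_j^2,\qquad \sigma_\eta^2=\sigma^2+a^2(Q-1)/L,\qquad \sigma_\kappa^2=\sigma^2+m^2Q/L,$$

so that $m>a$ and $\sigma_\eta\le\sigma_\kappa$. With $F$ the distribution function of $|\mathcal N(a,\sigma_\eta^2)|$, the integral in [7, (7) and (21)] is

$$B=\int_0^\infty\frac{\sqrt2\,M}{\sqrt{\pi\sigma_\kappa^2}}\,e^{-t^2/(2\sigma_\kappa^2)}\left[\operatorname{erf}\frac{t}{\sigma_\kappa\sqrt2}\right]^{M-1}\left(1-[1-F(t)]^Q\right)dt.$$

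The integrand is the density of a maximum times the distribution function of a minimum. Thus, for independent standard normal variables $g_j,g_k'$,

$$B=\Pr\Big(\min_{j\le Q}|a-\sigma_\eta g_j|\le\sigma_\kappa\max_{k\le M}|g'_k|\Big). \tag{2}$$

*Theorem 1 (as asserted in [7, Theorem 2]):* For large systems at high SNR, $P_e<B$ holds asymptotically.

The appendices of [7] take $L$ and $Q$ large, with $Q/L\to0$ and $\sigma\to0$. The simulations there also use small $Q$, so we treat both cases. Only $\sigma_\kappa\to0$ is of interest: if $\sigma_\kappa$ stays away from zero and $M\to\infty$, then $B\to1$ by (2).

### B. PROPOSED ANALYSIS OF SUPPORT RECOVERY

*Theorem 2:* In the above model, let $\xi$ be sub-Gaussian, i.e., $\mathbb Ee^{t\xi^2}<\infty$ for some $t>0$.

(i) For each $\delta\in(0,1)$ there is a constant $C_0$, depending only on $\delta,a,b$ and the law of $\xi$, such that

$$P_e<C_0\sigma_\kappa B\le B \tag{3}$$

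whenever $Q\ge C_0$, $\sigma_\kappa\le1/C_0$, and $B\le1-\delta$. Consequently, $P_e\le(1+o(1))B$ as $Q\to\infty$, $Q/L\to0$, and $\sigma\to0$, uniformly in $N\ge L$.

(ii) If $Q$ is bounded, $L\to\infty$, $\sigma\to0$, and $\log N=o(L)$, then $P_e\le B+o(1)$.

*Proof of Theorem 2:* Constants $C$ may change from line to line and depend only on $\delta,a,b$ and the law of $\xi$. We use two standard results.

- *Carleman's inequality* [8, Theorem 334]. For positive numbers $b_q$, we have $\sum_q(b_1\cdots b_q)^{1/q}\le e\sum_qb_q$.
- *The singular value bound* [9, Theorem 5.39]. Let $\mathbf X$ be an $n_1\times n_2$ matrix of independent copies of $\xi$, and let $t\ge0$. With probability at least $1-2e^{-t^2}$,

$$\big|\,\|\mathbf X\mathbf e\|-\sqrt{n_1}\,\big|\le C(\sqrt{n_2}+t)\quad\text{for all unit vectors }\mathbf e. \tag{4}$$

In the proof of (i), including Lemma 2, $Q$ is large and $\sigma_\kappa$ is small. There $o(1)$ refers to $Q\to\infty$ and $\sigma_\kappa\to0$, uniformly in the other variables. Fix constants $a<c<d<(a+m)/2$ and set $\omega=(\sigma_\eta+\sigma_\kappa)/2$. For large $Q$, the triangle inequality in $\mathbb R^2$ gives

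$$\omega^2\ge\sigma^2+d^2\tau^2. \tag{5}$$

Let $\lambda=\min\{1,\lambda_{\min}(\mathbf A^T\mathbf A)\}$. We need one lemma on the correct columns and one on a single wrong column. They are proved in the Appendix.

*Lemma 1:* Let $\lambda>0$, $\mathbf u\in\mathbb R^\Lambda$, and $T\subseteq\Lambda$ with $|T|=q\ge1$. Let $\mathbf v$ be the component of $\mathbf A\mathbf u$ orthogonal to the columns of $\Phi_{\Lambda\setminus T}$, and let $\rho=\|\mathbf A^T\mathbf v\|_\infty$. Then $\rho\ge\lambda\|\mathbf u_T\|_1/q$ and $\|\mathbf v\|\le\rho\sqrt{q/\lambda}$.

*Lemma 2:* There is an event $\mathcal E$, determined by $\mathbf A$, with $\Pr(\mathcal E^c)\le4e^{-L/\sqrt Q}$, on which $\lambda\ge1/2$ and the following holds. Fix $\mathbf v$ in the range of $\mathbf A$ with $\|\mathbf v\|\le c\sqrt Q$. Let $\boldsymbol\phi$ be a wrong column, and let $\mathbf w$ be an independent centered Gaussian vector with covariance at most $\sigma^2\mathbf I$. Then, for $1\le z\le a/\omega$ and $h>0$,

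$$\Pr\big(|\langle\boldsymbol\phi,\mathbf v+\mathbf w\rangle|\ge h,\ \|\boldsymbol\phi\|\ge\tfrac12\big)\le C\psi(z)\,e^{z^2-zh/\omega}.$$

**Step 1: A lower bound on $B$.** Suppose that $1\le x\le z$ and $x+z\ge a/\omega$. Then $\sigma_\eta x+\sigma_\kappa z\ge\omega(x+z)\ge a$. Since also $\sigma_\eta\le a$, every $g\in[x,x+1]$ satisfies $|a-\sigma_\eta g|\le\sigma_\kappa z$. For $t\ge1$, a standard normal variable lies in $[t,t+1/t]$ with probability at least $\psi(t)/12$. Hence (2) gives

$$B\ge\big(1-e^{-Q\psi(x)/12}\big)\big(1-e^{-M\psi(z)/12}\big). \tag{6}$$

Fix $K\ge1$ with $(1-e^{-K/12})^2>1-\delta$, and define $x_0,z_0$ by $Q\psi(x_0)=M\psi(z_0)=K$. As $Q$ is large and $M\ge Q$, we have $1\le x_0\le z_0$. Since $B\le1-\delta$, inequality (6) forces $x_0+z_0<a/\omega$.

From now on, take $z=\max\{z_0,a/(2\omega)\}$ and $x=a/\omega-z$. Then $x_0\le x\le z$, and both $Q\psi(x)$ and $M\psi(z)$ are at most $K$. Therefore (6) yields

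$$W:=Q\psi(x)\,M\psi(z)\le CB. \tag{7}$$

It remains to show that $P_e\le C\omega W$.

**Step 2: Summing over the iterations.** When $\lambda>0$, write $\mathbf y=\mathbf A\mathbf u+\mathbf w$ with $\mathbf A^T\mathbf w=\mathbf 0$. Given $\mathbf A$, the vectors $\mathbf s_\Lambda$, $\mathbf u-\mathbf s_\Lambda$, and $\mathbf w$ are independent. The last two are centered Gaussian, with covariances at most $(\sigma^2/\lambda)\mathbf I$ and $\sigma^2\mathbf I$.

Run OMP on the columns of $\mathbf A$ alone. When a set $T_q$ of $q$ indices remains unselected, the residual is $\mathbf v_q+\mathbf w$ and the largest correlation is $\rho_q$, in the notation of Lemma 1. That lemma gives $\rho_q>0$ almost surely, so each iteration selects a new index. All of $T_q,\mathbf v_q,\rho_q$ are functions of $(\mathbf A,\mathbf u)$. Algorithm 1 follows this restricted run, and so succeeds, unless

$$|\langle\Phi_k,\mathbf v_q+\mathbf w\rangle|\ge\rho_q\quad\text{for some }q\text{ and some }k\notin\Lambda. \tag{8}$$

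On $\mathcal E$, let $p$ be the probability, given $(\mathbf A,\mathbf u)$, that (8) occurs with $\|\Phi_k\|\ge1/2$. Put

$$\bar u_j=\min\{|u_j|,c\},\qquad h_q=\frac\lambda q\sum_{j\in T_q}\bar u_j.$$

By Lemma 1, $h_q/\rho_q\le1$ and $(h_q/\rho_q)\|\mathbf v_q\|\le c\sqrt Q$. We may therefore multiply (8) by $h_q/\rho_q$ and apply Lemma 2. A union bound gives

$$p\le CM\psi(z)e^{z^2}\sum_{q=1}^Qe^{-zh_q/\omega}\le CM\psi(z)e^{z^2}\sum_{j\in\Lambda}e^{-z\lambda\bar u_j/\omega}. \tag{9}$$

The second inequality is Carleman's: the sets $T_q$ are nested, and $e^{-zh_q/\omega}$ is the geometric mean of the numbers $e^{-z\lambda\bar u_j/\omega}$, $j\in T_q$. The order of selection has now disappeared.

**Step 3: Averaging.** Either $x=z$ or $M\psi(z)=K\ge1$, so $(M\psi(z))^{x/z}\le M\psi(z)$. Set $\mu=x/\omega$. Since $p\le1$ and $t\mapsto t^{x/z}$ is subadditive, (9) implies

$$p\le p^{x/z}\le CM\psi(z)e^{xz}\sum_{j\in\Lambda}e^{-\mu\lambda\bar u_j}. \tag{10}$$

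We have $e^{-\mu\lambda\bar u_j}\le e^{-\mu\lambda c}+e^{-\mu\lambda u_j}$. Using $e^{-t}\le1/t$ for the first term, and the uniform and Gaussian moment generating functions for the second, we get

$$\mathbb E\big[e^{-\mu\lambda\bar u_j}\mid\mathbf A\big]\le\frac1{\mu\lambda}\Big(\frac1{c-a}+\frac1{b-a}\Big)e^{-\mu\lambda a+\mu^2\sigma^2/2}.$$

Put $Z=(1-\lambda)/\tau$, so that $\mu a(1-\lambda)\le(\mu^2a^2\tau^2+Z^2)/2$. By (5) and $\mu a=x(x+z)$, the last exponent is at most $-xz-x^2/2+Z^2/2$. By (4), $Z\le C(1+t/\sqrt Q)$ with probability at least $1-2e^{-t^2}$, so $\mathbb Ee^{Z^2/2}\le C$ for large $Q$. Thus (10) gives

$$\mathbb E[p\,1_{\mathcal E}]\le CM\psi(z)\,Q\,\frac\omega x\,e^{-x^2/2}=C\omega W.$$

By (4), a column has norm below $1/2$ with probability at most $2e^{-L/\sqrt Q}$. Hence

$$P_e\le C\omega W+6Me^{-L/\sqrt Q}. \tag{11}$$

The first term absorbs the second for large $Q$, because $x\le z\le a/\omega\le1/\tau$ gives $\omega W\ge aM\tau^3e^{-1/\tau^2}\ge aMe^{-3L/Q}$. Together with (7) and $\omega\le\sigma_\kappa$, this proves (3) for large $C_0$. If $B>1-\delta$, then trivially $P_e\le B/(1-\delta)$. As $\delta$ is arbitrary, (i) follows.

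**Step 4: Bounded $Q$.** For (ii), it suffices to show that $P_e\to0$ along any subsequence with $Q$ constant and $B\le1-\delta$. In (2), the minimum tends to $a$ and $\max_k|g_k'|/\sqrt{2\log M}\to1$ in probability. Therefore $\sigma\sqrt{2\log M}\le a+o(1)$.

By (4) and $\log N=o(L)$, both $\lambda$ and $\max_k\|\Phi_k\|$ tend to one in probability. A Gaussian union bound, given $\Phi$, then yields $\max_{k\notin\Lambda}|\langle\Phi_k,\mathbf w\rangle|\le a+o_P(1)$.

For a fixed vector $\mathbf v$, Hoeffding's inequality [9, Proposition 5.10] states that $\Pr(|\langle\Phi_k,\mathbf v\rangle|>t\|\mathbf v\|)\le2e^{-Lt^2/C}$. Given $(\mathbf A,\mathbf u)$, this and Lemma 1 yield $\max_{q,\,k\notin\Lambda}|\langle\Phi_k,\mathbf v_q\rangle|/\rho_q=o_P(1)$. Lemma 1 also gives $\rho_q\ge\min_{j\in\Lambda}s_j-o_P(1)$. Thus (8) requires $\min_{j\in\Lambda}s_j\le a+o_P(1)$. This has vanishing probability, because $\min_{j\in\Lambda}s_j-a$ is almost surely positive and has a fixed law. ∎

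### C. DISCUSSIONS ON ANALYSIS

The derivation in [7] makes four replacements:

1. The residuals are replaced by $\mathbf y$.
2. The coefficients are replaced by $s_{min}$, using a double integral evaluated for one index.
3. The correlations are replaced by Gaussian variables, although the central limit theorem does not control tails of size $1/N$.
4. These variables are treated as independent in the order-statistics formulas.

None of these is needed above, because no distribution is approximated. Once (9) removes the order of selection, only an exponential moment of one coefficient remains. For large $Q$, this also gives the additional factor $\sigma_\kappa$ in (3).

Several ingredients are borrowed. The restricted run is due to Tropp and Gilbert [3]. The decomposition $\mathbf y=\mathbf A\mathbf u+\mathbf w$ is used by Fletcher and Rangan [4], whose analysis is the closest rigorous predecessor. Lemma 1 is a form of estimates in [3], [4], and [6, Lemma 4]. Raising a union bound to a fractional power, as in (10), is Gallager's device [10]. We have not seen Carleman's inequality used to sum over OMP iterations before. It takes the place of the Brownian motion argument of [4] and does not require Gaussian columns.

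## III. ANALYTICAL EXAMPLES

The following examples explain the qualifications in Theorem 2. They are not used in its proof.

*Example 1 (finite variance is insufficient).* Let $\xi$ be symmetric with $\Pr(|\xi|>t)=(\sqrt3\,t)^{-3}$ for $t\ge1/\sqrt3$. Take $N=2L$, $Q=\lceil\log L\rceil$, and $\sigma=1/\log L$. Then $\sigma_\kappa\sqrt{\log N}\to0$, so $B\to0$.

We have $\mathbb E\|\mathbf A^T\mathbf y\|\le bQ^{3/2}+\sigma\sqrt Q$. With probability tending to one, therefore, $\|\mathbf A^T\mathbf y\|_\infty<L^{0.1}$, and the noise makes at least $L/2$ coordinates satisfy $|y_l|\ge\sigma/2$. For independent symmetric $X_l$, Lévy's inequality gives $\Pr(|\sum X_l|>t)\ge\frac12\Pr(\max|X_l|>t)$. Given such a $\mathbf y$, each wrong column thus has correlation above $L^{0.1}$ with probability at least $\sigma^3L^{-0.8}/C$, independently of the others. Hence $P_e\to1$.

*Example 2 (the error term in (ii) cannot be relative).* Take Gaussian entries, $Q=1$, $N=2L$, and $[a,b]=[0.9,1]$. For fixed $L$ and $\sigma\to0$, the limit of $B$ is at most $2Ne^{-a^2L/(2m^2)}\le4Le^{-0.44L}$. On the other hand, a single wrong column gives

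$$\liminf_{\sigma\to0}P_e\ge\Pr\big(\|\Phi_1\|^2<\tfrac12\big)\Pr\big(|g_1|>\sqrt{L/2}\big)=2^{-L/2+o(L)}.$$

Since $\frac12\log2<0.44$, we have $P_e/B\to\infty$ if $\sigma$ decreases fast enough with $L$.

*Example 3 (the condition $\log N=o(L)$ in (ii) is needed).* Take $Q=1$, $\sigma=1/L$, and $N=\lceil e^{2\varepsilon L}\rceil$ with $\varepsilon=a^2/(8m^2)$. Then $B\to0$. Let $\xi$ equal $\pm\gamma^{-1/2}$ with probability $\gamma/2$ each, and zero otherwise, for a small fixed $\gamma$.

With probability tending to one, the correct column has at most $2\gamma L$ non-zero entries. Making one more entry non-zero, with a suitable sign, increases its absolute correlation with $\mathbf y$. A wrong column equals this modified vector with probability at least $(\gamma/2)^{2\gamma L+1}(1-\gamma)^L\ge e^{-\varepsilon L}$. Hence $P_e\to1$.

*Example 4 (strict inequality can fail when $B\to1$).* Take Gaussian entries, fix a large $Q$, and set $L=Q^2$ and $\sigma=Q^{-2}$. Let $N\to\infty$ and put $R^2=(\log N)/L$. Gaussian and chi-square tails show that, except with probability $O(N^{-Q^{3/2}/3})$:

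- every residual $\mathbf r$ of the restricted run has correlation at least $R\|\mathbf r\|$ with some wrong column;
- $\sum_{j\in\Lambda}\|\Phi_j\|^2\le Q^{3/2}R^2$ and $\|\mathbf n\|\le aR/2$, so that $\|\mathbf y\|\le2bQ^{5/4}R$.

Suppose OMP succeeds on this event. Each selected column then has correlation at least $R\|\mathbf r\|$, and so multiplies $\|\mathbf r\|^2$ by at most $\exp(-R^2/\|\Phi_j\|^2)$. By the Cauchy–Schwarz inequality, the residual after $Q-1$ steps has norm at most $2bQ^{5/4}Re^{-\sqrt Q/4}<aR/2$. But the last column must have a component of norm at least $R$ orthogonal to the others, so this residual has norm at least $aR-\|\mathbf n\|\ge aR/2$, a contradiction.

Thus $1-P_e=O(N^{-Q^{3/2}/3})$. In (2), requiring $|g'_k|\le2\sqrt{\log N}$ and $-\sigma_\eta g_j\ge2\sigma_\kappa\sqrt{\log N}$ for all $j,k$ gives $1-B\ge N^{-CQ}$. Hence $P_e>B$ for large $N$.

## IV. CONCLUSION

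The asymptotic bound of [7] was proved for sub-Gaussian measurement matrices at high SNR by comparing both sides with one product of Gaussian tails. For large $Q$ and small $Q/L$, it holds up to a factor $1+o(1)$, and strictly when $B$ stays away from one. For bounded $Q$ and $\log N=o(L)$, it holds up to an additive $o(1)$. The statement for all finite-variance laws is false. We have not determined the weakest tail condition under which it remains true.

## APPENDIX

### A. PROOF OF LEMMA 1

We may assume $\mathbf u_T\ne\mathbf 0$. We have $\mathbf v=\mathbf A\mathbf u'$ for a vector $\mathbf u'$ that agrees with $\mathbf u$ on $T$, and $\langle\Phi_j,\mathbf v\rangle=0$ for $j\in\Lambda\setminus T$. Hence

$$\frac\lambda q\|\mathbf u_T\|_1^2\le\lambda\|\mathbf u'\|^2\le\|\mathbf v\|^2=\sum_{j\in T}u_j\langle\Phi_j,\mathbf v\rangle\le\rho\|\mathbf u_T\|_1.$$

The outer terms give the first claim. Substituting it into the last term gives the second. ∎

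### B. PROOF OF LEMMA 2

*The event $\mathcal E$.* Let $\ell=\lfloor L/\sqrt Q\rfloor$. Apply (4), with $t^2=L/\sqrt Q+\log\binom L\ell=o(L)$, to $\sqrt L\,\mathbf A$ and to each of its $\ell$-row submatrices. Except with probability $4e^{-L/\sqrt Q}$, we have $\lambda\ge1/2$ and all $\ell$-row submatrices of $\mathbf A$ have operator norm $o(1)$. Call this event $\mathcal E$. On it, any $\ell$ coordinates of a vector in the range of $\mathbf A$ carry only an $o(1)$ fraction of its squared norm.

*Averaging over $\mathbf w$.* Put $\theta=z/\omega$ and $\nu^2=\omega^2-cd\tau^2$. By (5), $\nu\ge\sigma$ and $\nu^2\ge(1-c/d)\omega^2$. If $Y$ is centered Gaussian with standard deviation at most $r$, then for every real $t$,

$$\Pr(Y\ge t)\le2\Pr(rg_1\ge t)\le\frac{1}{\theta r}\,e^{\theta^2r^2/2-\theta t}.$$

The last inequality follows by integrating $e^{-t^2/(2r^2)}\le e^{\theta^2r^2/2-\theta t}$. Apply this, given $\boldsymbol\phi$, to $Y=\langle\boldsymbol\phi,\mathbf w\rangle$ with $r=\nu\|\boldsymbol\phi\|$. Averaging over $\boldsymbol\phi$ gives

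$$\Pr\big(\langle\boldsymbol\phi,\mathbf v+\mathbf w\rangle\ge h,\ \|\boldsymbol\phi\|\ge\tfrac12\big)\le\frac Cz\exp\Big(-\theta h+\sum_{l=1}^Lf(\alpha_l,\beta)\Big), \tag{12}$$

where $\boldsymbol\alpha=\theta\mathbf v/\sqrt L$, $\beta=\theta^2\nu^2/(2L)$, and $f(\alpha,\beta)=\log\mathbb Ee^{\alpha\xi+\beta\xi^2}$.

*Bounding the exponent.* For small $\beta\ge0$ and all real $\alpha$,

$$f(\alpha,\beta)\le\beta+\frac{\alpha^2}2+C\big(\min\{|\alpha|^3,\alpha^2\}+|\alpha|\beta+\beta^2\big). \tag{13}$$

This is Taylor's theorem when $|\alpha|\le1$. When $|\alpha|>1$, sub-Gaussianity gives $f(\alpha,\beta)\le C\alpha^2$.

From (5) and $z\le a/\omega\le1/\tau$, we have

$$\|\boldsymbol\alpha\|\le c\theta\tau\le\sqrt{L/Q},\qquad\beta\le1/Q,\qquad\sqrt L\,\beta\le a\theta\tau/\sqrt Q.$$

In particular, at most $\ell$ coordinates have $|\alpha_l|>Q^{-1/4}$. On $\mathcal E$, these contribute $o(\|\boldsymbol\alpha\|^2)$ to $\sum_l\min\{|\alpha_l|^3,\alpha_l^2\}$, while the others contribute at most $Q^{-1/4}\|\boldsymbol\alpha\|^2$. Also $\sum_l(|\alpha_l|\beta+\beta^2)\le\sqrt L\,\beta\|\boldsymbol\alpha\|+L\beta^2=o(\theta^2\tau^2)$. Summing (13) and using $c<d$, we obtain

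$$\sum_lf(\alpha_l,\beta)\le\frac{\theta^2}2\big(\nu^2+(c^2+o(1))\tau^2\big)\le\frac{\theta^2\omega^2}2=\frac{z^2}2.$$

Insert this in (12) and add the same bound for $-\mathbf v-\mathbf w$. ∎
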